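# A lower bound for a variable metric proximal stochastic gradient method: The worst case of the AdaBelief scaling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variable metric, Line search, Lower bound, Convex optimization, AdaBelief

**Abstract.** The Prox-LISA-VM method of Cascarano, Franchini, Kobler, Porta and Sebastiani scales the gradient by the AdaBelief matrix, clipped to $[1/\mu,\mu]$, and selects the learning rate by backtracking. On convex problems, the eigenvalue bounds alone give a rate that is $\mu^2$ times worse than without scaling. We show that this loss really occurs. We study the method with exact gradients, no regularizer, a fixed $\mu$, a single line search factor and no bounds on the learning rate. For all smoothing parameters, all large $\mu$, every stabilizer $\epsilon\le\mu^{-2}$ and every horizon $K$, we construct a convex function of seven variables on which the error is at least $cLr^2\min\{1,\mu^2/K\}$. Here $L$ is a Lipschitz constant of the gradient and $r$ is the diameter of the initial level set. For the monotone line search this matches the upper bound after a logarithmic start-up. Without clipping and stabilizer, the iterates can converge to a non-stationary point of a smooth convex function of five variables. By contrast, on strongly convex functions the monotone version converges linearly at a rate that depends on the dimension but not on $\mu$, under a parameter condition met by the default values.

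## 1. Introduction

Training a supervised classifier usually leads to a problem of the form

$$\min_{x\in\mathbb R^d}F(x)+R(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

with smooth losses $f_i$ and a convex regularizer $R$. For this problem, Cascarano et al. [1] proposed the proximal stochastic gradient method Prox-LISA-VM. It combines a dynamic sample size, a non-monotone line search and a diagonal scaling matrix $D_k$. The entries of $D_k$ are running standard deviations of the gradient components, as in AdaBelief [2], clipped to $[1/\mu,\mu]$.

The scaling is meant to accelerate the method, but the analysis in [1] does not use the formula that defines it. A descent argument based on the eigenvalue bounds loses the factor $\mu^2$, and the convex experiments in [1] start from $\mu^2\approx10^{10}$. It is elementary that an adversarially chosen matrix can cause such a loss. The AdaBelief matrix, however, corrects itself: a component whose gradient changes quickly is damped at once. One may therefore hope that $\mu$ can be removed from the guarantees, at least in a fixed dimension.

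Earlier work does not settle this question. Vaswani et al. [3] analyze AMSGrad with a line search, but assume monotone preconditioners with bounded eigenvalues. The negative examples for Adam [4] and for its clipped variant AdaBound [5] rely on losses that change between iterations, and involve no line search. For exact gradients, Das et al. [6] prove an $\Omega(d)$ lower bound for Adam without momentum. Bojović, Salzo and Pontil [7] prove convergence for a metric that accumulates gradient differences and never forgets them. We are not aware of an earlier lower bound for the AdaBelief scaling combined with a line search.

*Contributions.* We work in the noiseless, unregularized setting specified in Section 2 and obtain the following results.

- On strongly convex functions the hope is justified. With the monotone line search and a mild condition on the parameters, the linear rate can be bounded independently of $\mu$ (Theorem 1).
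- On smooth convex functions the whole factor $\mu^2$ is attained, already in dimension seven, for large $\mu$ and a stabilizer $\epsilon\le\mu^{-2}$ (Theorem 2). This holds for every choice of the smoothing parameters and all bounded non-monotone tolerances.
- Without clipping and stabilizer, the method can converge to a non-stationary point of a smooth coercive convex function in dimension five, for tolerances of order $1/k$ (Theorem 3).

The examples rest on one observation. The squared distance from the convex hull of the iterates vanishes at every iterate, together with its gradient. Adding it to the objective does not affect the scaling matrices, but it can make the line search reject every longer step.

As in the counterexamples of Mascarenhas [8] and of Bolte and Pauwels [9], we design the iterates first and the function afterwards, here through the interpolation theorem of [10]. The six-phase cycle in Theorem 2 is modelled on Powell's example for coordinate descent [11].

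*Notations*

- $\|x\|_D^2=x^TDx$, and $B_F(x',x)=F(x')-F(x)-\nabla F(x)^T(x'-x)$. A function is $L$-smooth if its gradient is $L$-Lipschitz continuous.
- The parameters $\beta_1,\beta_2,\delta\in(0,1)$ are fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on them and may change from line to line.
- We set $b=\sqrt{\beta_2}$, $\lambda=(1+b)/2$ and $\theta=(1-\lambda)/(1+\lambda)$, so that $(1+\theta)/(1-\theta)=1/\lambda<1/b$. We also fix $\beta\in(\max\{\beta_1^2,\beta_2\},1)$.

## 2. The method and its convergence analysis

We consider [1, Algorithm 1] under the following assumptions.

(i) $R\equiv0$, and the $f_i$ differ only by additive constants. Then every sampled gradient is exact and the variance test is always passed.

(ii) $F$ is convex and $L$-smooth, and $\{F\le F(x^{(1)})\}$ has finite diameter $r$.

(iii) The factors that shorten and prolong the learning rate are both equal to $\delta$, as in the default setting of [1]. The bounds $\underline\alpha,\overline\alpha$, which are chosen there so as never to be attained, are omitted.

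(iv) The clipping level $\mu\ge1$ is fixed, as in [1, (23)].

With $g^{(k)}=\nabla F(x^{(k)})$ and $m^{(0)}=v^{(0)}=0$, the scaling [1, (23)–(24)] can be written componentwise as

$$\begin{gathered}m^{(k)}=\beta_1m^{(k-1)}+(1-\beta_1)g^{(k)},\qquad v^{(k)}=\beta_2v^{(k-1)}+(1-\beta_2)(g^{(k)}-m^{(k)})^2,\\ D_k=\operatorname{diag}\,\varphi\Big(\sqrt{v^{(k)}/(1-\beta_2^k)}\Big),\qquad \varphi(s)=\min\Big\{\mu,\max\Big\{\tfrac1\mu,\sqrt{s^2+\tfrac{\epsilon}{1-\beta_2}}+\epsilon\Big\}\Big\}.\end{gathered}\tag{2}$$

We allow $\mu=\infty$ and $\epsilon=0$, provided that $D_1$ is invertible. The iteration is

$$x^{(k+1)}=x^{(k)}-\alpha_kz^{(k)},\qquad z^{(k)}=D_k^{-1}g^{(k)}.\tag{3}$$

The first trial value for $\alpha_k$ is a given $\alpha_{\rm in}>0$ if $k=1$, and $\alpha_{k-1}/\delta$ otherwise. It is multiplied by $\delta$ until

$$B_F(x^{(k)}-\alpha z^{(k)},x^{(k)})\le\frac\alpha2p_k+\tau_k,\qquad p_k=\|g^{(k)}\|^2_{D_k^{-1}},\tag{4}$$

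where $\tau_k\ge0$ is the non-monotone tolerance. Every $\alpha\le p_k/(L\|z^{(k)}\|^2)$ passes this test. By convexity, if some value fails, then so do all larger ones. We write

$$\Delta_k=F(x^{(k)})-\min F,\qquad k_*=\log\Big(2+\frac{\|D_1\|}{L\alpha_{\rm in}}\Big).$$

The number $k_*$ measures the time needed to recover from a small initial learning rate.

We shall use the following *rescaling*. Replace $F$ by $\chi^{-1}F(\chi\,\cdot)$ and divide $x^{(1)}$, $\alpha_{\rm in}$ and $\tau_k$ by $\chi>0$. Then $g^{(k)}$, $D_k$, $L\alpha_{\rm in}$ and $\Delta_k/(Lr^2)$ do not change.

Lemma 1 collects the basic properties of (2). We put $\ell=\varphi(0)$, $g^{(0)}=0$ and $y^{(k)}=g^{(k+1)}-g^{(k)}$.

**Lemma 1.** *For any sequence $\{g^{(k)}\}$ the following statements hold.*

a. *$D_j\succeq c\,b^{j-k}D_k$ for $j\ge k\ge1$.*

b. *$(D_{k+1})_{ii}\ge\max\{\ell,\min\{\mu,c|y_i^{(k)}|\}\}$ for $k\ge0$.*

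c. *$v_i^{(k)}\le C\sum_{j=0}^{k-1}\beta^{k-1-j}(y_i^{(j)})^2$ and $(D_k)_{ii}\le\ell+C(v_i^{(k)})^{1/2}$.*

**Proof.** The function $\varphi$ is non-decreasing and 1-Lipschitz. Moreover, $\varphi(s)\ge\min\{\mu,s\}$ and $\varphi(\chi s)\ge\chi\varphi(s)$ for $\chi\in[0,1]$. Item *a.* thus follows from $v^{(j)}\ge\beta_2^{j-k}v^{(k)}$.

The vectors $u^{(k)}=g^{(k)}-m^{(k)}$ satisfy $u^{(k+1)}=\beta_1(u^{(k)}+y^{(k)})$. Hence $|y_i^{(k)}|\le|u_i^{(k+1)}|/\beta_1+|u_i^{(k)}|\le C(v_i^{(k+1)})^{1/2}$, which gives *b.*

The same recursion and the Cauchy–Schwarz inequality give $(u_i^{(k)})^2\le C\sum_{j<k}\beta^{k-j}(y_i^{(j)})^2$, because $\beta_1^2<\beta$. Inserting this in (2) and using $\beta_2<\beta$ proves *c.* □

The next bound is standard and uses only the clipping.

**Proposition 1.** *If $\mu<\infty$ and $\tau_k\equiv0$, then $\Delta_K\le CLr^2\min\{1,\mu^2/K\}$ for all $K\ge Ck_*$.*

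**Proof.** Every $\alpha\le1/(\mu L)$ passes (4), so $\alpha_k\ge\delta/(\mu L)$ for $k\ge Ck_*$. Since $p_k\ge\|g^{(k)}\|^2/\mu\ge\Delta_k^2/(\mu r^2)$, we then have $\Delta_{k+1}\le\Delta_k-\delta\Delta_k^2/(2\mu^2Lr^2)$. Thus $1/\Delta_k$ grows by at least $\delta/(2\mu^2Lr^2)$ per iteration. Finally, $\Delta_K\le\Delta_1\le Lr^2/2$. □

Theorem 1 shows that $\mu$ can be removed under strong convexity. In that case every step changes the gradient, and the matrix reacts by turning the search direction.

**Theorem 1.** *Let $F$ be $(L/\kappa)$-strongly convex, $\tau_k\equiv0$ and $\delta<\sqrt{\beta_2}$. There is a constant $C$, depending only on $d,\kappa,\beta_1,\beta_2,\delta$, such that for all $\mu\in[1,\infty]$, $\epsilon\ge0$ and $\eta\in(0,1)$,*

$$\Delta_k\le\eta\Delta_1\qquad\text{whenever }k\ge C\big(k_*+\log(1/\eta)\big).$$

**Proof.** In this proof the constants may also depend on $d$ and $\kappa$. We rescale so that $L=1$ and assume $g^{(k)}\ne0$. Define

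$$S_k=\sum_{j=0}^{k-1}\beta^{k-1-j}\|y^{(j)}\|^2,\quad E_k=4\Delta_k+S_k,\quad W_k=\frac{p_k}{\alpha_k},\quad H_k=\min\Big\{1,\frac{E_k}{\ell^2}\Big\}+\frac{E_k}{\mu^2},$$

where the minimum is $1$ if $\ell=0$. Smoothness, convexity and (4) give $\|y^{(k)}\|^2\le2B_F(x^{(k+1)},x^{(k)})\le\alpha_kp_k\le2(\Delta_k-\Delta_{k+1})$. Therefore

$$E_k-E_{k+1}\ge\alpha_kp_k+(1-\beta)S_k.\tag{5}$$

Strong convexity and (4) give $\|z^{(k)}\|^2\le\kappa W_k$. Call iteration $k$ *backtracking* if its first trial value is rejected. In that case $\|z^{(k)}\|^2\ge\delta W_k$.

Since $\|y^{(k)}\|^2\le E_k$ and $\|y^{(k)}\|\le\alpha_k\|z^{(k)}\|$, Lemma 1*b* yields

$$\|D_{k+1}^{-1}y^{(k)}\|^2\le CH_k,\qquad\|y^{(k)}\|^2_{D_{k+1}^{-1}}\le C\alpha_k\sqrt{W_kH_k}.\tag{6}$$

With Lemma 1*a* we obtain $\|z^{(k+1)}\|^2\le C(W_k+H_k)$ and $p_{k+1}\le C\alpha_k(W_k+H_k)$. Whether or not iteration $k+1$ is backtracking, it follows that

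$$W_{k+1}\le C(W_k+H_k).\tag{7}$$

For a small $\omega>0$, call iteration $k$ *slow* if $E_{k+1}\ge(1-\omega)E_k$. Then (5) gives $\alpha_kp_k\le\omega E_k$ and $S_k\le E_k/2$, whence $\|g^{(k)}\|^2\ge cE_k$. By Lemma 1*c*, $\|D_k\|^2\le\min\{\mu^2,2\ell^2+CE_k\}$. So a slow iteration satisfies

$$W_k=\frac{p_k^2}{\alpha_kp_k}\ge\frac{cE_k}{\omega\|D_k\|^2}\ge\frac{cH_k}\omega.\tag{8}$$

*We claim that, for suitable $n$ and $\omega$, if iterations $k,\dots,k+n-1$ are slow, then $W_{k+n}\le W_k/4$.*

Suppose that $W_{k+n}>W_k/4$, and let $C_n$ denote constants that also depend on $n$. In this window $W_{i+1}\le CW_i$ and $p_{i+1}\le Cp_i$. Hence any two of $W_k,\dots,W_{k+n}$ have ratio at most $C_n$. For $k\le i<j\le k+n$, (6), (8) and Lemma 1*a* give $\|y^{(i)}\|^2_{D_j^{-1}}\le C_n\sqrt\omega\,p_i$. Write $g^{(j)}=g^{(i)}+y^{(i)}+\dots+y^{(j-1)}$ and take $\omega$ small in terms of $n$. We obtain

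$$p_j\le Cb^{i-j}p_i,\qquad|y^{(i)T}z^{(j)}|\le\|y^{(i)}\|_{D_j^{-1}}\sqrt{p_j}\le C_n\omega^{1/4}p_i.\tag{9}$$

Let both $i$ and $j$ be backtracking. The vector $-y^{(i)}/(\alpha_i\|z^{(i)}\|)$ has norm at most $1$. Its scalar product with $z^{(i)}/\|z^{(i)}\|$ is at least $1/\kappa$. By (9), its scalar product with $z^{(j)}/\|z^{(j)}\|$ is at most $C_n\omega^{1/4}\le1/(2\kappa)$. These two unit vectors are therefore at least $1/(2\kappa)$ apart.

By a volume argument, the window contains at most $J=(1+4\kappa)^d$ backtracking iterations. If none lies in $(i,j]$, then (9) gives $W_j\le C(\delta/b)^{j-i}W_i$. Altogether $W_{k+n}\le C^{J+1}(\delta/b)^{n-J}W_k$, with $C$ independent of $n$. For large $n$ this is a contradiction, which proves the claim.

Now split the iterations into consecutive windows of length $n$ and put $\Psi_k=W_k+H_k$. By the claim and (8), a window of slow iterations halves $\Psi$. Any other window multiplies $\Psi$ by at most a constant, by (7), and $E$ by at most $1-\omega$. Also $\Psi_k\ge H_k\ge H_1E_k/E_1$. After $I$ windows of the first kind and $I'$ of the second,

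$$E_k/E_1\le\min\big\{(1-\omega)^{I'},\ (\Psi_1/H_1)\,C^{I'}2^{-I}\big\}.$$

As in (6), $\|z^{(1)}\|^2\le CH_1$. Moreover, $W_1\le\|z^{(1)}\|^2\max\{1/\delta,\|D_1\|/\alpha_{\rm in}\}$, so $\log(\Psi_1/H_1)\le Ck_*$. Since $4\Delta_k\le E_k$ and $E_1\le6\Delta_1$, the theorem follows. □

**Remark 1.** If $(g^{(k)}-m^{(k)})^2$ in (2) is replaced by $(g^{(k)})^2$, as in Adam, then convexity suffices for a bound free of $\mu$. Let $\tau_k\equiv0$ and $\hat D=\min\{\mu,\ell+Lr\}$. Then $\ell I\preceq D_k\preceq\hat DI$ and $\|z^{(k)}\|^2\le Cd+p_k/\mu$. As long as $\Delta_k\ge\eta Lr^2$, we have $p_k\ge(\eta Lr)^2/\hat D$. Distinguishing $\ell\ge Lr$ from $\ell<Lr$ gives $p_k/\|z^{(k)}\|^2\ge c\eta^2\hat D/d$. Hence, after $C\log(2+\hat D/(L\alpha_{\rm in}))$ iterations, each step gains at least $c\eta^4Lr^2/d$, and at most $Cd\eta^{-4}$ further steps are needed. The examples below are therefore caused by the centering in (2).

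## 3. Worst-case examples

In this section we write $x=(t,x')$ with $t\in\mathbb R$. The variable $t$ carries most of the error, while the other variables keep the learning rate small. Lemma 2 shows that curvature in $t$ leaves room for small arbitrary changes of the whole gradient.

**Lemma 2.** *Let $\kappa>0$. Consider at most countably many points $x^{(k)}=(t_k,x'^{(k)})$ with distinct $t_k$, and vectors $\xi^{(k)}$ such that*

$$\|\xi^{(k)}\|\,\|x^{(j)}-x^{(k)}\|\le\frac{(t_j-t_k)^2}{4\kappa}\qquad\text{for all }j,k.\tag{10}$$

*Then there is a convex $(5/\kappa)$-smooth function $\Phi$ with*

$$\Phi(x^{(k)})=\frac{t_k^2}{2\kappa},\qquad\nabla\Phi(x^{(k)})=\Big(\frac{t_k}\kappa,0\Big)+\xi^{(k)},\qquad B_\Phi(x^{(j)},x^{(k)})\le\frac{3(t_j-t_k)^2}{4\kappa}.$$

**Proof.** By [10, Theorem 4], finitely many triples $(x_k,g_k,\Phi_k)$ are the points, gradients and values of a convex $L$-smooth function if and only if

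$$\Phi_j-\Phi_k-g_k^T(x_j-x_k)\ge\frac1{2L}\|g_j-g_k\|^2\qquad\text{for all }j,k.$$

For our data, (10) places the left-hand side between $(t_j-t_k)^2/(4\kappa)$ and three times this number. For $j\ne k$ it also bounds $\|\xi^{(j)}\|$ and $\|\xi^{(k)}\|$ by $|t_j-t_k|/(4\kappa)$. Thus $\|g_j-g_k\|\le3|t_j-t_k|/(2\kappa)$, and the condition holds with $L=5/\kappa$. The countable case follows by applying the Arzelà–Ascoli theorem to the gradients of the finite interpolants. □

### 3.1. Clipped setting

Lemma 3 shows that perturbations of the gradient can steer an entry of $D_k$ along a prescribed path, provided that the path does not decrease too fast. The size of these perturbations does not depend on the size of the gradient.

**Lemma 3.** *There is a constant $C_0\ge2$ with the following property. Let $\mu<\infty$ and $\epsilon\le\mu^{-2}$. Let $\bar g_1,\dots,\bar g_K$ be scalars, with running variances $\bar v_k$ given by (2). For $n<k\le K$, let $\bar d_k\in[C_0/(2\mu),\mu]$ satisfy*

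$$\bar d_{k+1}\ge\lambda\bar d_k\quad(k<K),\qquad\bar v_k\le\mu^{-2}\ \text{ whenever }\bar d_k<\mu.$$

*Then there are scalars $g_k$, with $g_k=\bar g_k$ for $k\le n$ and $|g_k-\bar g_k|\le C\mu K$, for which (2) gives $D_k=\bar d_k$ for all $n<k\le K$.*

**Proof.** Put $V_n=0$ and, for $k>n$,

$$V_k=(1-\beta_2^k)\Big((\bar d_k-\epsilon)^2-\frac\epsilon{1-\beta_2}\Big).$$

The value $v_k=V_k$ gives $D_k=\bar d_k$. The second factor lies between $(1-C/C_0)\bar d_k^2$ and $\bar d_k^2$. Since $\beta_2<\lambda^2$, a large $C_0$ ensures $V_k-\beta_2V_{k-1}\ge c\bar d_k^2\ge\mu^{-2}$.

Let $\bar m_k$ be the running means of the $\bar g_k$, and let $\bar u_k=\bar g_k-\bar m_k$. For $k>n$, set $g_k=\bar g_k+m_{k-1}-\bar m_{k-1}+s_k$. Then

$$g_k-m_k=\bar u_k+\beta_1s_k,\qquad m_k-\bar m_k=m_{k-1}-\bar m_{k-1}+(1-\beta_1)s_k.$$

Choose $s_k$ of least modulus such that $v_k\ge V_k$. Then $|s_k|\le C\mu$, so $|g_k-\bar g_k|\le C\mu K$. Moreover, $v_k=\max\{V_k,\beta_2v_{k-1}+(1-\beta_2)\bar u_k^2\}$. By induction,

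$$0\le v_k-V_k\le\max\{0,\bar v_k-\mu^{-2}\}\qquad(k>n).$$

If $\bar d_k<\mu$, this gives $v_k=V_k$. Otherwise the clipping gives $D_k=\mu$. □

We can now state the main result. Its second inequality rules out the trivial explanation that the initial learning rate is too small.

**Theorem 2.** *Fix $\alpha_{\rm in}>0$ and $\bar\tau\ge0$. There is $\mu_0=\mu_0(\beta_1,\beta_2,\delta,\alpha_{\rm in},\bar\tau)$ with the following property. For all $\mu\in[\mu_0,\infty)$, $\epsilon\in[0,\mu^{-2}]$ and $K\ge1$, there are a function $F$ on $\mathbb R^7$ and a point $x^{(1)}$ satisfying* (ii) *such that, for all tolerances $\tau_k\in[0,\bar\tau]$,*

$$\min_{k\le K}\Delta_k\ge cLr^2\min\Big\{1,\frac{\mu^2}K\Big\},\qquad k_*\le\log\Big(2+\frac\mu{L\alpha_{\rm in}}\Big)\le C\log(\mu K).$$

**Proof.** By enlarging $K$ we may assume $K\ge\mu^2$. The symbol $o(\cdot)$ refers to $\mu\to\infty$, uniformly in such $K$. Set

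$$\alpha=\frac{C_0}\mu,\quad\Lambda=\frac\mu\alpha,\quad\kappa=\frac{C_1K}{\mu^2},\quad a=K^4,\quad n=\lceil C_2\log K\rceil,\quad A=C_3\kappa\mu a.$$

The large constants $C_1,C_2,C_3$ are chosen below. We first construct an example with initial learning rate $\alpha\delta^n$, valid for all $\tau_k\le a^2$.

Write $x=(t,x_+,x_-)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$, and put $q=(x_++x_-)/2$ and $w=(x_+-x_-)/2$. Corresponding components of $x_+$ and $x_-$ form a *pair*. Extend the canonical basis $e_1,e_2,e_3$ of $\mathbb R^3$ to all integer indices by $e_{j+3}=-e_j$, and define

$$\gamma_j=Me_{j-1}-e_j-e_{j+1},\qquad M=\frac{12}{1-\delta}.$$

**Selection of the learning rates (Step 1).** The first $n$ iterations form the *start-up*, with $\alpha_k=\alpha\delta^{n+1-k}$. They are followed by *phases* $j=1,2,\dots$ of $2n+n'$ iterations each, where $n'$ is the least integer with $\delta^{-n'}\ge n$. At the $i$-th iteration of a phase we set $\alpha_k=\omega_k\alpha$, where

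$$\omega_k=1\quad(i\le2n),\qquad\omega_k=\delta^{2n-i}\quad(i>2n).$$

The first $2n$ iterations of a phase are called *waiting* iterations. The sum $T$ of the $\omega_k$ over a phase satisfies $2n\le T\le3\delta^{-n'}/(1-\delta)\le Cn$. In particular, $\sum_{n<k\le K}\omega_k\le CK$.

**Selection of the scaling matrices (Step 2).** We define a nominal trajectory by $\bar x^{(k+1)}=\bar x^{(k)}-\alpha_k\bar D_k^{-1}\bar g^{(k)}$, with $\bar t_1=A$ and $\bar w^{(1)}=0$. The point $\bar q^{(1)}$ is fixed in Step 3. In phase $j$ the nominal gradient is

$$\bar g^{(k)}=(\bar t_k/\kappa,\ a\gamma_j,\ a\gamma_j).$$

In the start-up we use this formula with $j=1$, and $\bar D_k$ is the matrix that (2) produces from these gradients. In the phases, the $t$-entry of $\bar D_k$ is $\mu$. The other entries are $\alpha/\zeta$, where at iteration $i$ of phase $j$ the number $\zeta$ is as follows.

| Pair along | Role | $\zeta$ for $i\le2n$ | $\zeta$ for $i>2n$ |
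|---|---|---|---|
| $e_{j+1}$ | waking | $\max\{1/\Lambda,\lambda^{2n-i}\}$ | $1$ |
| $e_j$ | leading | $1+\theta$ and $1-\theta$ | $1$ |
| $e_{j-1}$ | frozen | $1/\Lambda$ | $1/\Lambda$ |

The two values for the leading pair are assigned so that its component of $\bar w$ moves from $0$ to $\theta a$ for odd $i$, and back to $0$ for even $i$. At all other times the two entries of a pair agree. Thus every component of $\bar w^{(k)}$ lies in $\{0,\theta a\}$.

Each pair passes cyclically through the three roles in the order listed. Take $C_2$ so large that $\lambda^n\le1/\Lambda$. Then $\zeta$ never grows by more than the factor $1/\lambda$. Moreover, for $k>n$ an entry of $\bar D_k$ is below $\mu$ only if its gradient component has not changed during the last $n$ iterations. By Lemma 1*c*, its running variance is then at most $Ca^2\beta^n$, which is at most $\mu^{-2}$ for large $C_2$.

Lemma 3 therefore applies to all seven components. It gives vectors $g^{(k)}$ for which (2) yields exactly $D_k=\bar D_k$, $k\le K$. Define $x^{(k)}$ by (3), starting from $\bar x^{(1)}$. Then

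$$\|g^{(k)}-\bar g^{(k)}\|\le CK^{3/2},\qquad\|x^{(k)}-\bar x^{(k)}\|\le CK^{5/2}=o(a),\tag{11}$$

and both differences vanish in the start-up.

Let $d_k$ be the $t$-entry of $D_k$. For large $C_1$,

$$\sum_{k\le K}\frac{\alpha_k}{\kappa d_k}\le\frac{C_0}{(1-\delta)\kappa}+\frac{CK}{\kappa\Lambda}\le\frac14.\tag{12}$$

Hence $\bar t_k\in[3A/4,A]$. By (11), the $t$-component of $g^{(k)}$ lies in $[C_3\mu a/2,\,2C_3\mu a]$, and $t_k$ decreases strictly within $[A/2,A]$.

**The cycle (Step 3).** During phase $j$, the point $\bar q$ moves by $aT$ along $e_j$ and by $aT'$ along $e_{j+1}$, where $0<T'\le T$ does not depend on $j$. Put $\rho=a(T+T')/2\in[an,aT]$ and

$$Q_j=\rho e_{j-1}+(aT'-\rho)e_j-\rho e_{j+1}.$$

Then $Q_j+aTe_j+aT'e_{j+1}=Q_{j+1}$. We take $\bar q^{(1)}=Q_1$.

The frozen pair adds the displacement $-(aMT/\Lambda)e_{j-1}$. These displacements cancel over any six consecutive phases, so their accumulated effect is $O(\rho/\Lambda)$. The start-up adds $O(a)=O(\rho/n)$. The last step of a phase has length $a\delta^{-n'}\ge4\rho/M$ along $e_j$. Hence, for every iteration $k$ of phase $j$, and of the start-up if $j=1$,

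$$q^{(k)}=\rho\,(e_{j-1}+se_j+s'e_{j+1})+o(\rho),\qquad-1\le s\le1-\tfrac4M,\quad-1\le s'\le0.$$

In the basis $e_{j-1},e_j,e_{j+1}$ we have $\gamma_j=(M,-1,-1)$, $\gamma_{j+1}=(1,M,-1)$ and $\gamma_{j+2}=(1,1,M)$, while $\gamma_{l+3}=-\gamma_l$. The scalar products of $(1,s,s')$ with $\gamma_j-\gamma_l$, for $l=j+1,\dots,j+5$, are

$$\begin{gathered}M(1-s)-1-s,\qquad M-1-2s-(M+1)s',\qquad2(M-s-s'),\\ M+1+(M-1)s-2s',\qquad M+1+(M-1)s'.\end{gathered}$$

All of them are at least $2$. Since $a=o(\rho)$, the maximum of $\gamma_l^T(q^{(k)}-a\gamma_j)$ over $l$ is attained at $l=j$. Consider the Moreau envelope

$$G(q)=\min_{q'}\Big\{a\max_l\gamma_l^Tq'+\tfrac12\|q-q'\|^2\Big\}.$$

It is convex and 1-smooth, with $G\ge G(0)=0$. For $q=q^{(k)}$ the minimizer is $q^{(k)}-a\gamma_j$, so $\nabla G(q^{(k)})=a\gamma_j$.

**The objective function (Step 4).** Put $\xi^{(k)}=g^{(k)}-(t_k/\kappa,a\gamma_j,a\gamma_j)$. It vanishes in the start-up, and $\|\xi^{(k)}\|\le CK^{3/2}$ by (11) and (12). We add the origin to the points $x^{(1)},\dots,x^{(K)}$, with $\xi=0$.

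All these points have norm at most $CA$, so the left-hand side of (10) is at most $CK^{5/2}a$. For $k>n$, the value $t_k$ differs from every other by at least $ca/\mu$. The right-hand side of (10) is then at least $ca^2/K=cK^3a$. Thus (10) holds for large $\mu$, and Lemma 2 provides $\Phi$.

Let $\mathcal C$ be the convex hull of these points, and define

$$F(x)=\Phi(x)+2G\Big(\frac{x_++x_-}2\Big)+\frac{C_4}2\operatorname{dist}(x,\mathcal C)^2,$$

with $C_4\ge1$ chosen in Step 5. This function is convex and $L$-smooth with $L=6+C_4$. It satisfies $\nabla F(x^{(k)})=g^{(k)}$, and its three terms are non-negative and vanish at the origin.

**The line search (Step 5).** We first check that $\alpha_k$ passes (4) for $k<K$. The last term of $F$ contributes nothing to $B_F(x^{(k+1)},x^{(k)})$. By Lemma 2 and (12), $\Phi$ contributes at most $\alpha_kp_k/4$.

The middle term contributes only at the last iteration of a phase, where its gradient changes. There it contributes at most $C\omega_ka^2$, with $C$ independent of $C_3$. The $t$-component alone gives $\alpha_kp_k\ge C_3^2\omega_ka^2/4$. So (4) holds for large $C_3$.

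Now consider a waiting iteration. On $\mathcal C$, every component of $w$ lies within $o(a)$ of $[0,\theta a]$. At the trial point $x^{(k)}-(\alpha/\delta)z^{(k)}$, the leading component of $w$ is within $o(a)$ of $\theta a/\delta$ or of $\theta a(1-1/\delta)$. The trial point is therefore at distance at least $ca$ from $\mathcal C$.

Since the first two terms of $F$ are convex, the left-hand side of (4) at this point is at least $cC_4a^2$. The right-hand side is at most $CC_3^2a^2+a^2$. For large $C_4$, the value $\alpha/\delta$ fails, and so do all larger ones.

At every non-waiting iteration, $\alpha_k$ is the first trial value. Hence the line search returns exactly the learning rates of Step 1, and the method generates $x^{(1)},\dots,x^{(K)}$.

**Conclusion (Step 6).** We have $\Delta_k\ge\Phi(x^{(k)})\ge A^2/(8\kappa)$. Also $F(x^{(1)})\le CA^2$, so the last term of $F$ gives $r\le CA$. Thus $\Delta_k\ge cLr^2\mu^2/K$ for $k\le K$. Moreover, $\log(2+\mu/(L\alpha\delta^n))\le C\log K$.

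Finally, we rescale with $\chi=\alpha\delta^n/\alpha_{\rm in}$. The initial learning rate becomes $\alpha_{\rm in}$. All tolerances up to $a^2/\chi$ are then allowed, and this number exceeds $\bar\tau$ for large $\mu$. □

**Remark 2.** For $\tau_k\equiv0$ and $K\ge C\log\mu$, Theorem 2 matches Proposition 1 up to a constant. In particular, for $K=\lceil\mu^2\rceil$ the error stays above a fixed multiple of $Lr^2$ for $\mu^2$ iterations. On the same problem, both the unscaled method ($\mu=1$) and the variant of Remark 1 reach any fixed multiple of $Lr^2$ in $O(\log\mu)$ iterations.

### 3.2. Unclipped setting

Let $\mu=\infty$ and $\epsilon=0$. Multiplying one component of all gradients by a positive constant then leaves the directions unchanged. Lemma 4 describes directions that a single component can produce. For a scalar gradient sequence we write $d_k$ for $D_k$ and put $\Sigma_k=|m_k|+\sqrt{v_k}$, with the convention $\Sigma_0=1$.

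**Lemma 4.** *There is $c_1>0$ with the following property. Let $g_1,\dots,g_{k-1}$ be given, with $g_1\ne0$ if $k>1$. Let $\varsigma=\pm1$, and let $z_{k+1},\dots,z_l>0$ satisfy $z_{k+1}\le c_1$ and $z_{i+1}\le z_i/b$. Then there are $g_k,\dots,g_l$ such that*

$$|g_k/d_k|\le C,\qquad g_i/d_i=\varsigma z_i\quad(k<i\le l),\qquad|g_i|+\Sigma_i\le C\Sigma_{k-1}\quad(k\le i\le l).$$

**Proof.** By symmetry let $\varsigma=1$. Put $\Sigma=\Sigma_{k-1}$ and $g_k=2\Sigma/(1-\beta_1)$. Then $m_k\in[\Sigma,3\Sigma]$ and $g_k-m_k\ge\beta_1g_k/2$. Hence $c\Sigma\le d_k\le C\Sigma$, and $m_k/d_k\ge c_1$ for a suitable $c_1$.

For $i>k$, let $g_i$ vary from $0$ to $m_{i-1}$. The ratio $g_i/d_i$ varies continuously from $0$ to at least $m_{i-1}/(b\,d_{i-1})$. Any such choice gives $g_i\le m_i\le m_{i-1}$, and so $m_i/d_i\ge g_i/d_i$. By induction, each value $z_i$ is attained. The last bound follows from $0\le g_i\le m_i\le3\Sigma$. □

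The last theorem shows that stationarity of the limit points, which [1, Theorem 2] establishes for bounded scaling matrices, fails when the safeguards are removed from (2).

**Theorem 3.** *Let $\mu=\infty$ and $\epsilon=0$, and fix $\alpha_{\rm in}>0$ and $\bar\tau\ge0$. There are a coercive, convex, $L$-smooth function $F$ on $\mathbb R^5$ and a point $x^{(1)}$ such that, for all tolerances $\tau_k\in[0,\bar\tau/k]$, the iterates converge to a point $x^\infty$ with $\nabla F(x^\infty)\ne0$.*

**Proof.** Write $x=(t,x_+,x_-)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, and define $q$, $w$ and the two pairs as before. We start from $x^{(1)}=(1,0,0)$. By rescaling, $\alpha_1=\alpha_{\rm in}$ may be assumed small. Let $\alpha_k$ be the largest number $\alpha_1\delta^i$, with $i\ge0$ an integer, that does not exceed $\alpha_1k^{-3}$.

**The first variable (Step 1).** We assign the gradient component $t_k$ to the first variable. It then decreases by $\sigma_k=\alpha_kt_k/d_k$, where $d_k$ is its entry in $D_k$ and $d_1=\beta_1$. As long as $t_k\ge2/3$, Lemma 1*a* and 1*b* give $d_k^2\ge c\,d_{k-1}\sigma_{k-1}\ge c\alpha_k$ for $k\ge2$. Thus $\sigma_k\le C\sqrt{\alpha_1}\,k^{-3/2}$. For small $\alpha_1$, induction gives $\sum_k\sigma_k\le1/3$, so $t_k\downarrow t_\infty\ge2/3$.

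From now on constants may depend on $\alpha_1$. Lemma 1*c* gives $d_k\le Ck^{-3/2}$. Therefore

$$ck^{-3/2}\le\sigma_k\le Ck^{-3/2},\qquad ck^{-1/2}\le t_k-t_\infty\le Ck^{-1/2}.\tag{13}$$

**The two pairs (Step 2).** Put $Z_k=c_2(k+k_0)^{5/2}$. Choose $k_0$ such that $Z_{k+1}/Z_k\le\lambda/b$ for all $k\ge1$, and then $c_2$ such that $2Z_2\le c_1$. By (13) we can choose $h\in(0,1)$ with $2h(t_k-t_\infty)\le\theta\alpha_kZ_k$ for all $k$.

Let $k_1=2$ and let $k_2$ be large. For $j\ge2$, put $n_j=\lceil k_j^{1/4}\rceil$ and $k_{j+1}=k_j+3n_j$. Also put $n_1=1$.

The pairs perform alternating *runs*. Run $j$ belongs to the first pair if $j$ is odd and to the second if $j$ is even, and it has a sign $\varsigma_j$. Let $z_\pm$ and $w$ denote the components of that pair. The run has three parts.

- Iteration $k_j-n_j$ is the initial step of Lemma 4.
- For $k_j-n_j<k<k_j$, we prescribe $z_\pm^{(k)}=2\varsigma_jZ_{k_j}b^{k_j-k}$.
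- For $k_j\le k\le k_{j+1}$, we prescribe $z_\pm^{(k)}=\varsigma_jZ_k\mp(w^{(k+1)}-w^{(k)})/\alpha_k$. Here $w^{(k+1)}=(-1)^kh(t_{k+1}-t_\infty)$ for $k<k_{j+1}$, and $w^{(k+1)}=0$ for $k=k_{j+1}$.

Outside its runs a pair has zero gradient and does not move. The only exception is $k=1$, where both components of the second pair receive the gradient $1$. Iteration $1$ leaves $w=0$ for both pairs.

The initial step of a run $j\ge2$ changes $w$ by at most $Ck_j^{-3}$. For large $k_2$ this is at most $h(t_{k_j}-t_\infty)/2$. Hence

$$\|w^{(k)}\|_\infty\le h(t_k-t_\infty)\qquad\text{for all }k.\tag{14}$$

In the third part of a run, $\varsigma_jz_\pm^{(k)}$ therefore lies in $[(1-\theta)Z_k,(1+\theta)Z_k]$. So the prescribed moduli grow by at most the factor $1/b$. The first of them is at most $c_1$ if $k_2$ is large. Lemma 4 thus provides gradients that generate all these directions.

A stretch of $i$ zero gradients multiplies $\Sigma$ by at most $C\beta^{i/2}$. Between runs $j$ and $j+2$ there are at least $n_{j+1}$ such iterations. For large $k_2$, a run together with the following rest therefore halves $\Sigma$. Since $k_j$ grows polynomially in $j$, the gradients of the pairs are $O(k^{-3})$.

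Apart from its initial step, run $j$ moves one component of $q$ monotonically. The distance covered is $O(k_j^{-1/4})$ and does not depend on the signs. Any sequence tending to zero can be given signs that make its series converge, by always choosing the sign opposite to the current partial sum. We choose the $\varsigma_j$ in this way for each pair. The initial steps have summable lengths $O(\alpha_k)$, so $q^{(k)}$ converges. By (14), $x^{(k)}$ converges to some $x^\infty$.

**The objective function (Step 3).** Let $\xi^{(k)}$ consist of a zero followed by the gradients of the pairs. We multiply these gradients by a small positive constant, which changes no direction. By (13) and the boundedness of the iterates, (10) then holds with $\kappa=1$.

Let $\Phi$ be given by Lemma 2, let $\mathcal C$ be the closed convex hull of the iterates, and put

$$F=\Phi+\frac\Gamma2\operatorname{dist}(\cdot,\mathcal C)^2,\qquad\Gamma>0.$$

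This function is convex, smooth and coercive, and it has the prescribed gradients. Each $\alpha_k$ passes (4), because

$$B_F(x^{(k+1)},x^{(k)})\le\tfrac34\sigma_k^2\le\tfrac12\sigma_kt_k\le\tfrac12\alpha_kp_k.$$

Let $k\ge2$, so that $k_j\le k<k_{j+1}$ for some $j$. With $w$ the component of run $j$, consider the affine function $\psi(x)=(-1)^kw-h(t-t_\infty)$. By (14), $\psi\le0$ on $\mathcal C$. Moreover, $\psi(x^{(k)})\le-h(t_k-t_\infty)/2$ and $\psi(x^{(k+1)})=0$.

At the trial point for $\alpha_k/\delta$ we thus have $\psi\ge(1/\delta-1)h(t_k-t_\infty)/2$. By (13), the left-hand side of (4) there is at least $c\Gamma/k$. The right-hand side is $O(k^{-3/2})+\tau_k=O(1/k)$, independently of $\Gamma$. For large $\Gamma$, the value $\alpha_k/\delta$ fails for every $k\ge2$.

The method therefore generates the constructed sequence, and $\nabla F(x^\infty)=(t_\infty,0,0)\ne0$. □

## 4. Conclusions

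For the clipped AdaBelief scaling with backtracking, the convex rate obtained from the eigenvalue bounds alone cannot be improved by more than a constant factor, even without noise and in dimension seven. Without clipping and stabilizer, convergence to a minimizer is lost. In the monotone setting, the dependence on $\mu$ disappears if the objective is strongly convex and $\delta<\sqrt{\beta_2}$, or if the second moment is not centered, at the price of constants that depend on the dimension.

The examples are worst cases in exact arithmetic with large constants, so they do not conflict with the experiments in [1]. We have not determined the smallest dimensions in which they exist. We also have not treated the shrinking bounds $\mu_k\to1$ of [1, (25)].
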